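# Approximate learning of polynomially ambiguous tree automata from membership queries and finite positive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasprzik [1] infers the canonical residual automaton of a regular tree language from membership queries and a positive sample. The output can be exponentially smaller than the minimal deterministic automaton, but the sample, and hence the running time, grows with the latter.

We avoid this cost for automata of moderate ambiguity when the trees of one size $m$ are to be learned up to a relative error $\varepsilon$. Let $L$ be the set of trees of size $m$ accepted by an unknown nondeterministic automaton of size at most $n$, and let $a$ bound the mean square number of accepting runs on $L$. The algorithm AMBI is given these bounds, membership queries, and either uniformly random members of $L$ or any positive sample containing a certain set of at most $nm$ trees. With high probability it returns a weighted tree automaton whose cut-point language differs from $L$ in at most $\varepsilon|L|$ trees. The number of queries and real arithmetic operations is polynomial in $n$, $m$, $a$, $1/\varepsilon$ and the sizes of alphabet and sample. The hypothesis can be recognized, sampled uniformly and counted approximately without the oracle.

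The result covers unions of polynomially many deterministic automata, for which distribution-free learning with membership queries is cryptographically hard. We do not obtain a polynomial bound for unrestricted ambiguity.

## 1 Introduction

A classical setting of Grammatical Inference gives the learner some members of an unknown language and lets it ask *membership queries* (MQs). Angluin [2] showed that this suffices to identify a regular string language if the examples use every transition of its minimal deterministic automaton. Besombes and Marion [3] did the same for trees.

Deterministic automata can be very large, which has motivated the study of *residual* automata, a class of nondeterministic automata with a canonical form [4, 5]. They are inferred by the algorithm of Bollig et al. [6] from MQs and equivalence queries, and by Kasprzik's RESI [1] from MQs and a positive sample. However, the cost of both learners is bounded in terms of the deterministic automaton. RESI even requires a subtree in the sample for each of its transitions. One would like the learning process to profit from nondeterminism as much as its result does.

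For unambiguous automata this is possible with MQs and equivalence queries, since they are special weighted automata [7, 8]. Ambiguity changes the situation. Angluin and Kharitonov [9] proved under cryptographic assumptions that even unions of deterministic string automata cannot be predicted in polynomial time with MQs under arbitrary distributions. For the special case of DNF formulas, Jackson [10] gave a polynomial algorithm under the uniform distribution. But a language often contains only an exponentially small fraction of all trees, and then the empty hypothesis already has a small error in that sense.

We therefore measure the error *relative to the size of the target*. This is the criterion of learning from satisfying assignments [11, 12], where DNF formulas can be learned without queries in quasi-polynomial time, and of testing with random members and MQs [13].

Our main result (Theorem 1) is that the trees of a given size accepted by a nondeterministic automaton can be learned to small relative error from MQs and positive data, at a cost polynomial in the size of the automaton and in its mean square ambiguity. We know of no published polynomial bound for this problem, even for unions of deterministic string automata. The result follows from Theorem 2, which assumes nothing about the target: for every set of trees of a given size, random members and MQs suffice to compete with all small weighted automata under a regularized one-sided loss.

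The underlying observation is that the function counting accepting runs is computed by a small weighted automaton even if the characteristic function is not. The oracle only tells us whether this count is zero, so we look for any function that is at least $1$ on the target and at most $0$ elsewhere. The defect of a hypothesis splits into two parts. One can be explored with positive examples, the other with trees drawn from the hypothesis itself.

Several tools are borrowed.

- Lemmata 2 and 3 follow the scheme of hierarchical singular value decomposition [14] and of agnostic tomography of tensor networks [15–17]. Quantum measurements are replaced by importance sampling of the kind used in [18].
- The outer loop is boosting in the form of gradient descent [19].
- Lemma 5 adapts the sample sets and the variance argument that Meel and de Colnet [20] use for a *known* grammar (also see [21]). Here contexts from the sample take the place of the unknown states.

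Section 2 fixes the notions we need. Section 3 presents the algorithm, its proof and its complexity, and Section 4 states what remains open.

## 2 Preliminaries

### 2.1 Tree automata and ambiguity

Let $\Sigma$ be a finite set of leaf labels. We work with binary trees. The set $\mathbb T_k$ of trees of *size* $k$ is given by $\mathbb T_1:=\Sigma$ and
$$\mathbb T_k:=\{(s,t)\mid s\in\mathbb T_j,\ t\in\mathbb T_{k-j},\ 1\le j<k\}.$$
Thus the size is the number of leaves, and $|\mathbb T_k|\le(4|\Sigma|)^k$. A *context* $e$ is a tree in which one subtree has been replaced by a hole $\Box$, and $e[t]$ results from filling the hole with $t$. We write $Cont(X)$ for the set of all contexts of trees in $X$, including $\Box$.

**Definition 1.** A *finite-state tree automaton* (FTA) $\mathcal A$ consists of a finite set $Q$ of states, a set of accepting states, and transitions $f\mapsto q$ and $(q_1,q_2)\mapsto q$, where $f\in\Sigma$. A *run* labels the nodes of a tree with states according to the transitions. It is *accepting* if the root receives an accepting state. We write $run(x)$ for the number of accepting runs on $x$, and $L_{q,k}$ for the set of trees of size $k$ that have a run ending in $q$.

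Arbitrary ranked alphabets reduce to this case. Write $f(t_1,\dots,t_j)$ as $(\cdots((f,t_1),t_2)\cdots,t_j)$, which turns nodes into leaves. Add a state for every proper prefix $\langle f,q_1\cdots q_i\rangle$ of the left-hand side of a transition. This preserves the number of accepting runs, and trees that are not encodings are rejected. The new number of states is at most the size of the original automaton, that is, $|Q|$ plus the sum of the ranks of its transitions. Strings are included as monadic trees.

We fix a size $m$ and a non-empty target $L\subseteq\mathbb T_m$. We say that $\mathcal A$ *defines* $L$ if $L$ is the set of trees of size $m$ accepted by $\mathcal A$.

**Definition 2.** If $\mathcal A$ defines $L$, its *mean square ambiguity* is
$$amb(\mathcal A):=\frac1{|L|}\sum_{x\in L}run(x)^2 .$$

A disjoint union of $s$ deterministic automata has $amb(\mathcal A)\le s^2$. An automaton with at most $m^c$ accepting runs per tree has $amb(\mathcal A)\le m^{2c}$.

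### 2.2 Learning tools

An MQ asks whether a tree is in $L$. A *random example* is a uniformly distributed member of $L$, independent of everything else. As an alternative to random examples, the learner may be given a finite sample with the following property.

For a context $e$ with $m-k$ leaves besides the hole, let $e^{-1}L:=\{t\in\mathbb T_k\mid e[t]\in L\}$ be its *residual*.

**Definition 3.** Let $\mathcal A$ define $L$. A context $e$ is a *$K$-witness* for a pair $(q,k)$ if
$$L_{q,k}\subseteq e^{-1}L\qquad\text{and}\qquad|e^{-1}L|\le K\,|L_{q,k}|.$$
A run *uses* $(q,k)$ if it assigns $q$ to a subtree of size $k$. Given $X\subseteq L$, a run is *$K$-witnessed* if every pair it uses has a $K$-witness in $Cont(X)$. The sample $X$ is *W-representative* if, for every $\eta\in(0,1)$, all but at most $\eta|L|$ trees of $L$ have an accepting run that is $(|Q|m^2/\eta)$-witnessed.

For $K=1$ a witness exhibits the state as a residual, as in the top-down residual automata of [5]. Every superset of a W-representative sample within $L$ is W-representative. Lemma 4 will show that every FTA has such a sample with at most $|Q|m$ trees.

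We count arithmetic operations, comparisons and square roots of real numbers, as well as biased coin tosses, at unit cost. The *cost* of an algorithm includes its queries and examples.

## 3 Learning ambiguous tree automata

### 3.1 Observation tables and weighted automata

Let $\mathcal H_k$ be the space of real functions on $\mathbb T_k$, with $\langle u,v\rangle:=\sum_t u(t)v(t)$. For $k\ge2$ we have the orthogonal decomposition
$$\mathcal H_k=\bigoplus_{j=1}^{k-1}\mathcal H_j\otimes\mathcal H_{k-j}.$$
To *draw from* $u\neq0$ means to choose $t$ with probability $u(t)^2/\|u\|^2$. Drawing from the characteristic function $1_L$ is the same as taking a random example.

A node has *place* $(i,k)$ if its subtree has size $k$ and begins at the $i$-th leaf. A tree has at most one node at each place. Let $\mathbb C_{i,k}$ be the set of contexts obtained by removing the subtree at place $(i,k)$ from a tree of size $m$.

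**Definition 4.** The *observation table* $\varphi_{i,k}$ of $\varphi\in\mathcal H_m$ is the matrix with rows $t\in\mathbb T_k$, columns $e\in\mathbb C_{i,k}$ and entries $\varphi(e[t])$.

Its Frobenius norm is at most $\|\varphi\|$. These tables have exponential size and will only be sampled.

**Definition 5.** A *state system* of *width* $d$ is a sequence $U=(U_1,\dots,U_m)$ of linear spaces of dimension at most $d$ such that $U_k\subseteq W_k$, where
$$W_1:=\mathcal H_1,\qquad W_k:=\bigoplus_{j=1}^{k-1}U_j\otimes U_{k-j}.$$
A function has *width at most $d$* if it lies in $U_m$ for such a system. The *cut-point language* of $g\in\mathcal H_m$ is $L_g:=\{x\mid g(x)\ge1/2\}$.

We store an orthonormal basis of each $U_k$ by its coefficients in the product basis of $W_k$. Together with the coefficients of some $g\in U_m$, this is a weighted tree automaton with at most $dm$ states that computes $g$.

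*Example 1.* Let $L$ consist of the strings $uv$ with $u,v\in\{0,1\}^\ell$ such that $u_j=v_j=1$ for some $j$. It is defined by a union of $\ell$ deterministic automata with $O(\ell)$ states each. The table of $run$ between $u$ and $v$ has rank $\ell$. The table of $1-1_L$ is a tensor power of an invertible $2\times2$ matrix, so the table of $1_L$ has rank at least $2^\ell-1$. Hence every deterministic automaton for $L$, and every weighted automaton computing $1_L$, has exponential size.

**Lemma 1.**

(a) For an FTA with $n$ states, $run\in\mathcal H_m$ has width at most $n$.

(b) If $g$ has width at most $d$, then every table $g_{i,k}$ has rank at most $d$.

(c) The sum $(U_k+V_k)_k$ of two stored state systems is a state system and can be computed at polynomial cost.

(d) For a stored system, a non-zero function in $U_k$ or $W_k$ can be evaluated and drawn from at polynomial cost.

*Proof.* (a) Let $U_k$ be spanned by the $n$ functions that count the runs ending in a given state.

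(b) Fixing one direct subtree in a function from $U_k$ gives a function from some $U_j$. By induction on the context, every column of $g_{i,k}$ lies in $U_k$.

(c) The required inclusions are immediate. All inner products between basis functions can be computed bottom-up from $\langle u\otimes v,u'\otimes v'\rangle=\langle u,u'\rangle\langle v,v'\rangle$. The Gram–Schmidt process then gives the new bases.

(d) Evaluation proceeds bottom-up. For drawing we use the standard method for tensor networks [22]. Let $b(t)$ be the vector of values of the relevant orthonormal basis at $t$. We solve the more general task of choosing $t$ with probability proportional to $b(t)^{\mathsf T}\Gamma b(t)$, for a non-zero positive semidefinite matrix $\Gamma$.

For $k=1$ this is done directly. Otherwise express $\Gamma$ in the product basis of $W_k$, and let $\Gamma_j$ be its diagonal block on $U_j\otimes U_{k-j}$. Choose $j$ with probability proportional to $\operatorname{tr}\Gamma_j$. Choose the left subtree $s$ recursively, using the partial trace of $\Gamma_j$ over $U_{k-j}$. Then choose the right subtree using $(b(s)\otimes I)^{\mathsf T}\Gamma_j(b(s)\otimes I)$. Since $\sum_t b(t)b(t)^{\mathsf T}=I$, these are the correct marginal and conditional distributions. There is one recursive call per node. ∎

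For a state system $U$, let $P_k$ be the orthogonal projection onto $U_k$. Let $D_k$ be the orthogonal projection onto the orthogonal complement of $U_k$ in $W_k$. We may regard $W_k$ as the candidates for states and the range of $D_k$ as the rejected candidates.

The next lemma takes the place of the usual consistency condition. If no rejected candidate is prominent in the tables of $r$, then projecting a small automaton onto $U_m$ hardly changes its correlation with $r$.

**Lemma 2.** Let $r\in\mathcal H_m$, and suppose that $\|D_kr_{i,k}\|_{op}\le\sigma$ for all places $(i,k)$. Then every $R\in\mathcal H_m$ of width at most $n$ satisfies
$$|\langle r,R-P_mR\rangle|\le m^2\sqrt n\,\sigma\,\|R\|.$$

*Proof.* We have $I-P_1=D_1$. For $k\ge2$, the projection onto $W_k$ is $\bigoplus_jP_j\otimes P_{k-j}$, and so
$$I-P_k=D_k+\bigoplus_{j=1}^{k-1}\Big((I-P_j)\otimes I+P_j\otimes(I-P_{k-j})\Big).$$
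Unfold this identity starting from $k=m$. We obtain one term for each path from the root to a node, where a path specifies its directions and the sizes of the siblings passed. The term applies $D_k$ at the end of the path, the appropriate $P_j$ at every left sibling, and the identity at every right sibling. It is zero on trees without this path.

The paths ending at place $(i,k)$ partition $\mathbb C_{i,k}$. Their terms therefore add up to $D_k\otimes\Theta_{i,k}$, where $\Theta_{i,k}$ is an orthogonal projection on the functions on $\mathbb C_{i,k}$. Consequently,
$$\langle r,R-P_mR\rangle=\sum_{i,k}\operatorname{tr}\big((D_kr_{i,k})^{\mathsf T}R_{i,k}\Theta_{i,k}\big).$$
By Lemma 1(b), $R_{i,k}$ has rank at most $n$, so its trace norm is at most $\sqrt n\,\|R\|$. Each summand thus has absolute value at most $\sigma\sqrt n\,\|R\|$, and there are at most $m^2$ places. ∎

### 3.2 The algorithm AMBI

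For now let $L\subseteq\mathbb T_m$ be any non-empty set, and assume that random examples are available. With $z_+:=\max(z,0)$ and a parameter $\lambda\in(0,1]$, define
$$\Lambda(g):=\sum_{x\in L}(1-g(x))_+^2+\sum_{x\notin L}g(x)_+^2,\qquad \Phi(g):=\Lambda(g)+\lambda\|g\|^2 .$$
Values above $1$ on $L$ do not contribute to $\Lambda$. Thus $\Lambda(run)=0$ for every FTA defining $L$.

Let $Y$ be the set of trees that contribute to $\Lambda(g)$. The *correction* of $g$ is
$$r:=r^1+r^2,\qquad r^1:=1_{Y\cap L},\qquad r^2:=-g\cdot1_Y .$$
We have $\|r\|^2=\Lambda(g)$, and $-2r$ is the gradient of the convex function $\Lambda$ at $g$. One MQ suffices to evaluate $r^1$ and $r^2$ at a tree.

Put $s^1:=1_L$ and $s^2:=g$. Then $|r^\nu|\le|s^\nu|$ pointwise for $\nu=1,2$, and the learner can draw from both $s^1$ and $s^2$. We define
$$\rho_k:=\sum_{\nu=1,2}\ \sum_i\frac{r^\nu_{i,k}\,(r^\nu_{i,k})^{\mathsf T}}{\|s^\nu\|^2},$$
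omitting $\nu=2$ if $g=0$. This is a positive semidefinite operator on $\mathcal H_k$ with trace at most $2m$. The algorithm is shown in Figure 1.

> **Input:** $n\ge1$; $\lambda,\varepsilon,\beta\in(0,1]$; MQs and random examples for $L$.
> **Output:** A weighted tree automaton.
>
> 1. $\theta:=\varepsilon\lambda/(24m^2\sqrt n)$; $\ d:=\lceil4m/\theta^2\rceil$; $\ T:=\lceil(2/\lambda)\ln(2/\varepsilon)\rceil$;
> 2. $g:=0$; $\ V:=$ the state system of width $0$;
> 3. **repeat** lines 4–8 $T$ times:
> 4. let $r$ be the correction of $g$;
> 5. **for** $k=1,\dots,m$: estimate the matrix of $\rho_k$ on $W_k$, and let $U_k$ be spanned by the $d$ leading eigenvectors (all of them if there are fewer);
> 6. $V:=V+U$;
> 7. $h:=$ an estimate in $V_m$ of the orthogonal projection $\Pi r$ of $r$ onto $V_m$;
> 8. $g:=(1-\lambda/2)\,g+h/2$;
> 9. **return** $g$.

**Fig. 1.** Algorithm AMBI

The following lemma specifies the estimates. They require no knowledge of $|L|$, and their cost does not depend on how sparse $L$ is.

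**Lemma 3.** One round can be carried out at a cost polynomial in $n,m,|\Sigma|,1/\lambda,1/\varepsilon,1/\beta$ such that, with probability at least $1-\beta/T$,
$$\|D_kr_{i,k}\|_{op}\le\theta\big(\sqrt{|L|}+\|g\|\big)\quad\text{for all places }(i,k),\tag{1}$$
$$\|h-\Pi r\|^2\le(\lambda\varepsilon/8)\,\|r\|^2.\tag{2}$$

*Proof.* Suppose that $U_1,\dots,U_{k-1}$ have been chosen. Then $W_k$ has an explicit orthonormal basis with $N\le\max(|\Sigma|,md^2)$ elements. Let $G$ be the matrix with entries $\langle u,\rho_ku'\rangle$ for basis functions $u,u'$.

Fix $u,u',\nu$ and $i$. Draw $x$ from $s^\nu$ and, independently, $t'$ from $u'$. If $x$ has no node at place $(i,k)$, put $Z:=0$. Otherwise write $x=e[t]$ with $e\in\mathbb C_{i,k}$ and put
$$Z:=\frac{u(t)\,r^\nu(e[t])\,r^\nu(e[t'])}{s^\nu(x)^2\,u'(t')}.$$
Then
$$\mathbb E Z=\frac1{\|s^\nu\|^2}\sum_{e,t,t'}u(t)\,r^\nu(e[t])\,r^\nu(e[t'])\,u'(t'),$$
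because the triples that cannot be drawn contribute zero to this sum. This is the contribution of $\nu$ and $i$ to the entry of $G$. Since $|r^\nu|\le|s^\nu|$,
$$\mathbb E Z^2\le\frac1{\|s^\nu\|^2}\sum_tu(t)^2\sum_{e,t'}r^\nu(e[t'])^2\le1 .$$
By Chebyshev's inequality, polynomially many repetitions determine $\mathbb EZ$ within $\theta^2/(16mN)$, with any prescribed inverse-polynomial failure probability. Clip these estimates to $[-1,1]$, add them over $\nu$ and $i$, and symmetrize. The result is within $\theta^2/8$ of $G$ in operator norm.

Apply Jacobi's method until the off-diagonal part has norm at most $\theta^2/8$, which takes polynomially many rotations, and discard that part. This gives an exact orthonormal eigenbasis of a symmetric matrix $\hat G$ with $\|\hat G-G\|_{op}\le\theta^2/4$. We use $\hat G$ in line 5.

If $N\le d$, then $D_k=0$. Otherwise the $(d+1)$-st largest eigenvalue of $G$ is at most $2m/d\le\theta^2/2$, and that of $\hat G$ is at most $3\theta^2/4$. Every unit vector $u$ in the range of $D_k$ therefore satisfies $\langle u,\rho_ku\rangle\le\theta^2$. It follows that $\|D_kr^\nu_{i,k}\|_{op}\le\theta\|s^\nu\|$ for both $\nu$, which gives (1).

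For (2), let $v$ be one of the at most $Td$ basis functions of $V_m$, and draw $x$ from $v$. The quotient $r(x)/v(x)$ has mean $\langle r,v\rangle$ and second moment at most $\|r\|^2$. Let the coefficients of $h$ be averages of $N'$ such quotients. Then $\mathbb E\|h-\Pi r\|^2\le Td\,\|r\|^2/N'$. Markov's inequality with a polynomial $N'$ and a union bound over all estimates complete the proof. ∎

### 3.3 Proofs for AMBI

**Theorem 1.** Let $L\subseteq\mathbb T_m$ be non-empty and defined by an unknown FTA $\mathcal A$ with at most $n$ states and $amb(\mathcal A)\le a$. Suppose that the learner is given $n,m,a$, numbers $\varepsilon,\beta\in(0,1/2]$, MQs, and either

- (i) random examples, or
- (ii) a W-representative sample $X$.

Then with probability at least $1-\beta$ it can construct a weighted tree automaton computing a function $g$ with
$$|L_g\,\triangle\,L|\le\varepsilon|L|\qquad\text{and}\qquad\|g\|^2\le2a|L|.$$
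The cost is polynomial in $n,m,|\Sigma|,a,1/\varepsilon,1/\beta$ and, in case (ii), $|X|$. A W-representative sample with at most $nm$ trees always exists.

We first prove the guarantee for arbitrary targets, and then two lemmata on finite samples.

**Theorem 2.** Let $L\subseteq\mathbb T_m$ be any non-empty set. Given MQs and random examples, AMBI has a cost polynomial in $n,m,|\Sigma|,1/\lambda,1/\varepsilon,1/\beta$. With probability at least $1-\beta$ its output satisfies
$$\Phi(g)\le\Phi(R)+\varepsilon|L|$$
for every $R\in\mathcal H_m$ of width at most $n$.

*Proof.* By Lemma 3 the cost is as stated, and we may assume that (1) and (2) hold in every round. Since $\Phi(0)=|L|$, it suffices to consider functions $R$ with $\Phi(R)\le|L|$. These satisfy $\|R\|^2\le|L|/\lambda$.

Consider a round that starts with $\Phi(g)\le2|L|$ and ends with $g'$. We claim that
$$\Phi(g')-\Phi(R)\le\Big(1-\frac\lambda2\Big)\big(\Phi(g)-\Phi(R)\big)+\frac{\lambda\varepsilon}4|L|.\tag{3}$$

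Let $R':=P_mR$ for the system $U$ of this round. Then $R'\in V_m$ and $\|R'\|\le\|R\|$. As $\|g\|^2\le2|L|/\lambda$, Lemma 2 and (1) give
$$|\langle r,R-R'\rangle|\le3m^2\sqrt n\,\theta\,|L|/\lambda=\varepsilon|L|/8.\tag{4}$$

The function $\Lambda$ is the squared distance to the set of functions that are at least $1$ on $L$ and at most $0$ elsewhere. This set contains $g+r$, so $\Lambda(g+v)\le\|r-v\|^2$ for all $v$. Using $\lambda\le1$, we obtain
$$\Phi(g+v)\le\Phi(g)+\psi(v),\qquad\psi(v):=2\|v\|^2-2\langle r-\lambda g,v\rangle .$$
Since $g\in V_m$, the minimizer of $\psi$ on $V_m$ is $v^*=(\Pi r-\lambda g)/2$. Moreover, $\psi(v)=\psi(v^*)+2\|v-v^*\|^2$ for $v\in V_m$. AMBI takes the step $v=(h-\lambda g)/2$. By (2) and $\|r\|^2\le2|L|$,
$$\Phi(g')\le\Phi(g)+\psi(v^*)+\lambda\varepsilon|L|/8.\tag{5}$$

To bound $\psi(v^*)$ we compare $v^*$ with a step towards $R'$. Convexity of $\Lambda$ gives $2\langle r,R-g\rangle\ge\Lambda(g)-\Lambda(R)$. We also have
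$$-2\langle g,R'-g\rangle=\|g\|^2-\|R'\|^2+\|R'-g\|^2 .$$
Together with (4) and $\|R'\|\le\|R\|$, these yield
$$2\langle r-\lambda g,R'-g\rangle\ge\Phi(g)-\Phi(R)+\lambda\|R'-g\|^2-\varepsilon|L|/4 .$$
Therefore
$$\psi(v^*)\le\psi\Big(\frac\lambda2(R'-g)\Big)\le-\frac\lambda2\big(\Phi(g)-\Phi(R)\big)+\frac{\lambda\varepsilon}8|L|,$$
where the terms containing $\|R'-g\|^2$ have cancelled. With (5) this proves (3).

Applying (3) with $R=0$ shows by induction that $\Phi(g)\le(1+\varepsilon/2)|L|$ throughout. Hence (3) applies to every round. After $T$ rounds,
$$\Phi(g)-\Phi(R)\le(1-\lambda/2)^T|L|+\varepsilon|L|/2\le\varepsilon|L|.\qquad∎$$

The next two lemmata hold for every FTA with at most $n$ states that defines $L$, whatever its ambiguity.

**Lemma 4.** There is a W-representative sample with at most $|Q|m$ trees.

*Proof.* Let $(q,k)$ be used by an accepting run on a tree of $L$. Let $C$ be the set of contexts $e$ with $L_{q,k}\subseteq e^{-1}L$; it is non-empty. Choose $e\in C$ with the smallest residual and any $t\in L_{q,k}$, and put $e[t]$ into the sample.

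If $e$ is not a $K$-witness for $(q,k)$, then no member of $C$ is. In that case the number of trees in $L$ with an accepting run using $(q,k)$ is at most
$$|C|\,|L_{q,k}|\le\frac1K\sum_{e'\in C}|e'^{-1}L|\le\frac{m|L|}K,$$
since each tree has at most $m$ subtrees of size $k$. There are at most $|Q|m$ pairs, and $K=|Q|m^2/\eta$ gives the claim. ∎

**Lemma 5.** Given $n$, a W-representative sample $X$, MQs and $\eta\in(0,1)$, one can produce a tree whose distribution is within total variation distance $6\eta$ of the uniform distribution on $L$. The cost is polynomial in $n,m,|\Sigma|,|X|$ and $1/\eta$.

*Proof.* Put $K:=nm^2/\eta$ and $M:=4nm/\eta^2$. Call a tree of $L$ *good* if it has a $K$-witnessed accepting run. All but at most $\eta|L|$ trees of $L$ are good.

Give each $e\in Cont(X)$ a weight $\omega_e\in(0,1]$. Call the weights *safe* if
$$\omega_e\ge\min\big(1,\,KM/|e^{-1}L|\big)\quad\text{for all }e.$$
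Let $\tau(t)$ be the largest $\omega_e$ with $t\in e^{-1}L$, or $0$ if there is no such $e$. Define $p(f):=\tau(f)$ for leaves and
$$p((s,t)):=\min\{\tau((s,t)),\ p(s)p(t)\}.$$
These values can be computed with MQs.

A *trial* builds a set $S_{i,k}\subseteq\mathbb T_k$ for every place, in order of increasing $k$ and with independent coins.

- A leaf $f$ enters $S_{i,1}$ with probability $p(f)$.
- A pair $(s,t)\in S_{i,j}\times S_{i+j,k-j}$ enters $S_{i,k}$ with probability $p((s,t))/(p(s)p(t))$.

By induction, $\Pr[t\in S_{i,k}]=p(t)$. The set $S:=S_{1,m}$ is contained in $L$. The trial returns $x\in S$ with probability proportional to $1/p(x)$, and fails if $S$ is empty.

*Accuracy of a trial with safe weights.* If a $K$-witnessed run assigns $q$ to a subtree $t$ of size $k$, then
$$p(t)\ge\min\big(1,\,M/|L_{q,k}|\big).\tag{6}$$
Indeed, the witness gives this bound for $\tau(t)$. At an inner node, let $\alpha,\alpha'\ge1$ be the cardinalities of the corresponding sets at the two children. Then $\alpha\alpha'\le|L_{q,k}|$ and
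$$\min(1,M/\alpha)\min(1,M/\alpha')\ge\min\big(1,M/(\alpha\alpha')\big),$$
so (6) follows by induction.

Let $Z:=\sum_{x\in S}1/p(x)$, and let $Z_0$ be the part of this sum over good trees. Then $\mathbb EZ_0$ is the number of good trees, and $\mathbb E(Z-Z_0)\le\eta|L|$.

For good $x,y$, consider the maximal subtrees that occur in both at the same place. The events $x\in S$ and $y\in S$ share exactly the coins within these subtrees. Hence
$$\frac{\Pr[x,y\in S]}{p(x)p(y)}-1=\sum_{\mathcal F\ne\emptyset}\ \prod_{t\in\mathcal F}\Big(\frac1{p(t)}-1\Big),$$
where $\mathcal F$ ranges over sets of these maximal occurrences.

Fix $x$ and a set $\mathcal F$ of $j\ge1$ disjoint subtree occurrences in $x$, of sizes $k_1,\dots,k_j$. Group the good trees $y$ that share these occurrences by the states $q_1,\dots,q_j$ which a fixed witnessed accepting run of $y$ assigns to them. Replacing the occurrences by arbitrary members of the sets $L_{q_l,k_l}$ gives trees of $L$, and within one group all results are distinct. So a group has at most $|L|/\prod_l|L_{q_l,k_l}|$ members. By (6), each contributes at most $\prod_l(|L_{q_l,k_l}|/M)$. The at most $n^j$ groups together contribute at most $|L|(n/M)^j$.

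As $x$ has fewer than $2m$ nodes, summing over $\mathcal F$ and $x$ gives
$$\operatorname{Var}Z_0\le|L|^2\big((1+n/M)^{2m}-1\big)\le\eta^2|L|^2 .$$
Thus $\mathbb E\big|Z/|L|-1\big|\le3\eta$.

For $p(x)>0$, the probability of returning $x$ is $\mathbb E[1_{x\in S}/(p(x)Z)]$, whereas $1/|L|=\mathbb E[1_{x\in S}/(p(x)|L|)]$. The absolute differences add up to at most $\mathbb E\big|1-Z/|L|\big|\le3\eta$. The trees of $L$ with $p(x)=0$ have uniform measure at most $\eta$. So the result of the trial is within $4\eta$ of uniform.

*Bounding the cost.* Let $c:=|Cont(X)|\le2m|X|$, and put
$$J_0:=cm\log_2(4|\Sigma|),\qquad J:=\lceil J_0/\eta\rceil,\qquad B:=2cmKMJ/\eta .$$
Start with all weights equal to $1$, which is safe, and perform $J$ trials. Assign every member $t$ of a set $S_{i,k}$ to a context attaining $\tau(t)$. As soon as more than $B$ members of one set are assigned to the same $e$, abort the trial and halve $\omega_e$. Every trial then has polynomial cost. Return the result of a uniformly chosen trial, or any member of $X$ if that trial was aborted or failed.

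Call a halving *wrong* if $\omega_e|e^{-1}L|\le2KM$ beforehand. In a trial without aborts, the expected number of members assigned to $e$, over all places, is at most $m\,\omega_e|e^{-1}L|$. By Markov's inequality, the probability that a wrong halving ever occurs is at most $2cmKMJ/B=\eta$.

All other halvings preserve safety. Safe weights are at least $(4|\Sigma|)^{-m}$, so without wrong halvings at most $J_0$ trials are aborted. Hence, except with probability $2\eta$, the chosen trial starts with safe weights and agrees with its unaborted version on the same coins. The total distance from uniform is at most $6\eta$. ∎

*Proof of Theorem 1.* In case (i), run AMBI with accuracy $\varepsilon/8$ and $\lambda:=\varepsilon/(8a)$. By Lemma 1(a), $R:=run$ has width at most $n$. It satisfies $\Lambda(R)=0$ and $\|R\|^2\le a|L|$. Theorem 2 gives $\Phi(g)\le\varepsilon|L|/4$. Every tree in $L_g\,\triangle\,L$ contributes at least $1/4$ to $\Lambda(g)$, so $|L_g\,\triangle\,L|\le\varepsilon|L|$. Moreover, $\|g\|^2\le\Phi(g)/\lambda\le2a|L|$.

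In case (ii), run the same algorithm with failure probability $\beta/2$. It requests at most a polynomial number $N_0$ of examples, which is known in advance. Supply them by independent applications of Lemma 5 with $\eta:=\beta/(12N_0)$. This changes the probability of any outcome by at most $\beta/2$. The last assertion is Lemma 4. ∎

The bound on $\|g\|$ makes the hypothesis useful for generation as well.

**Corollary 1.** If $g$ satisfies the conclusion of Theorem 1, then without further queries or examples one can draw uniformly from $L_g$ at expected polynomial cost, and estimate $|L_g|$ to relative error $\varepsilon$ with probability $1-\beta$ at polynomial cost. The distribution drawn from is within total variation distance $\varepsilon$ of the uniform distribution on $L$.

*Proof.* Draw $x$ from $g$. Reject it if $g(x)<1/2$, and otherwise keep it with probability $1/(4g(x)^2)$. A kept tree is uniform in $L_g$. The probability of keeping a tree is $|L_g|/(4\|g\|^2)\ge1/(16a)$. Since $\|g\|$ is known, estimating this probability estimates $|L_g|$. The distance between the two uniform distributions is $1-|L\cap L_g|/\max(|L|,|L_g|)\le\varepsilon$. ∎

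Theorem 2 also covers targets with exceptions, and some automata with exponentially many runs.

**Corollary 2.** Suppose that MQs, random examples and the parameters below are given, with $b\ge1$. Each of the following can be achieved with probability at least $1-\beta$, at a cost polynomial in $m,|\Sigma|,1/\varepsilon,1/\beta$ and the quantities indicated.

(a) Let $L$ differ in at most $\eta|L|$ trees, $\eta\le1$, from a set defined by an FTA with $n$ states and at most $b$ accepting runs per tree. Then relative error $4b^2\eta+\varepsilon$ is attained at a cost polynomial in $n$ and $b$.

(b) Let $L$ be a union of $s$ sets, each defined by an FTA with $n$ states whose accepting runs on a tree assign at most $b$ different states to any one node. Then relative error $\varepsilon$ is attained at a cost polynomial in $s$ and $n^b$.

*Proof.* (a) The function $R=run$ has $\Lambda(R)\le b^2\eta|L|$ and $\|R\|^2\le2b^2|L|$. Apply Theorem 2 with accuracy $\varepsilon/8$ and $\lambda=\varepsilon/(16b^2)$.

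(b) Let $\chi$ be the characteristic function of one of the sets, and let $U_k$ be spanned by the columns of its tables $\chi_{i,k}$. The restriction of such a column to $\mathbb T_j\times\mathbb T_{k-j}$ is a matrix with columns in $U_j$ and rows in $U_{k-j}$. Hence $U$ is a state system with $\chi\in U_m$.

By inclusion–exclusion over the at most $b$ states that accepting runs assign to the hole, every column is a linear combination of the characteristic functions of the sets $\bigcap_{q\in Q'}L_{q,k}$ with $1\le|Q'|\le b$. So $\chi$ has width at most $n^b$. The sum $R$ of the $s$ characteristic functions has width at most $sn^b$, with $\Lambda(R)=0$ and $\|R\|^2\le s^2|L|$. We conclude as in Theorem 1. ∎

### 3.4 Complexity

With the parameters of Theorem 1, AMBI performs $T=O((a/\varepsilon)\log(1/\varepsilon))$ rounds. Each round adds at most $d=O(nm^5a^2/\varepsilon^4)$ states for each size, so the output has
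$$O\big(n\,m^6a^3\varepsilon^{-5}\log(1/\varepsilon)\big)$$
states. Every MQ concerns a tree of size $m$. We have not tried to optimize the exponents, and they are too large to suggest a practical procedure.

None of the bounds involves the number of residuals of $L$, the rank of the tables of $1_L$, a lower bound on singular values, or the density of $L$ in $\mathbb T_m$. For the languages of Example 1, a sample that is representative in the sense required by RESI has exponential size, and so has the output of an exact learner of a weighted automaton for $1_L$. AMBI has polynomial cost on these languages for every inverse-polynomial $\varepsilon$.

## 4 Conclusion

Membership queries and finite positive data suffice to learn the trees of a given size accepted by a polynomially ambiguous automaton, up to a small relative error and at a cost polynomial in the nondeterministic description. For unions of deterministic automata this is a positive counterpart to the distribution-free hardness result of [9].

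In comparison with [1], we have given up exact identification, and the hypothesis is a weighted automaton with a cut point instead of a canonical FTA. Whether an FTA can be returned at polynomial cost remains open.

We have also not settled the case of unrestricted ambiguity. There the norm of $run$ can exceed $\sqrt{|L|}$ by an exponential factor, and Theorem 1 gives only an exponential bound. Lemmata 4 and 5 do not depend on ambiguity, so a polynomial learner from MQs and random examples would immediately yield one from MQs and a W-representative sample.
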